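# Eliminating Bluffing and Free Riding in Prediction Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction markets collect information from traders who act repeatedly as news arrives. Market scoring rules reward each trade for the accuracy that it adds. However, a forward-looking trader can bluff: she misleads the others and is later paid for correcting them. Existing remedies restrict the traders' information, assume that the mediator knows its distribution, pay uninformed traders, or only weaken the motive to bluff. This paper determines all markets with continuous payments that are (**T**) truthful under every information structure, (**F**) pay nothing to uninformed traders, and (**B**) spend the budget of a time-weighted market scoring rule. They are exactly the markets that rank the traders, show each trader only the reports of lower ranks, and pay marginal contributions. Their equilibrium reports are unique, and a uniformly random ranking generically pays Shapley values. We also show that a market with public prices satisfies (**T**) and (**F**) only if it ignores all but the first trade of each trader when paying her.

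## 1 Introduction

Prediction markets are used to forecast elections, product launches and other events about which many people know a little. In a *market scoring rule* (MSR) (Hanson, 2003), a trader moves a public probability and is paid the resulting change in a proper score. This design has two attractive properties. There is (**F**) *no free riding*, since a trader who adds nothing earns nothing. The payments also telescope, so the mediator's (**B**) *budget* does not grow with the number of traders.

The MSR does not ensure (**T**) *truthfulness* when traders act more than once. A trader may gain by making a misleading trade, waiting for others to react, and correcting the price (Dimitrov & Sami, 2008; Chen et al., 2010). Later work explains when manipulation occurs (Gao et al., 2013; Chen & Waggoner, 2016). To our knowledge, the design question has remained open: **[I] Can a market with repeated trading satisfy (T), (F) and (B) when the mediator does not know how the traders' information is distributed?**

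Our starting point is an idea from data valuation. Sim et al. (2026) value each coalition of data sources by the score of its pooled prediction on hidden validation data, and pay each source an average of its marginal contributions. A source can then affect only the terms that are added to its reward, and never those that are subtracted. In an MSR, by contrast, the score subtracted at a trader's second trade belongs to a price that her first trade has influenced.

The mediator of Sim et al. computes coalition predictions from a known Bayesian model, as does that of Conitzer (2009). Our mediator has no model. However, one sample of the Shapley value needs only a nested chain of coalitions, and the traders can compute these predictions themselves if information flows in one direction. This answers **[I]**.

Restricting what traders see is a real cost, which raises two more questions. **[II] Is there any other solution?** **[III] What can be achieved, exactly or approximately, if prices must stay public?**

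**Table 1.** Comparison with related works. The column (**T**) refers to all information structures.

| | (**T**) | (**F**) | (**B**) | No model needed | Repeated trading | Public prices |
|---|---|---|---|---|---|---|
| **This paper** | ✓ | ✓ | ✓ | ✓ | ✓ | × (unavoidable) |
| MSR (Hanson, 2003) | × | ✓ | ✓ | ✓ | ✓ | ✓ |
| Discounted MSR (Dimitrov & Sami, 2008) | × | ✓ | ✓ | ✓ | ✓ | ✓ |
| Shapley rewards (Conitzer, 2009; Sim et al., 2026) | ✓ | ✓ | ✓ | × | × | n/a |

Our contributions are:

- Constructing markets that satisfy (**T**), (**F**) and (**B**) and have honest reports in every equilibrium (Sec. 3);
- Proving that every truthful payment rule is a sum of proper scores, and that our markets are the only solutions (Sec. 4); and
- Characterizing the public markets that satisfy (**T**) and (**F**), and showing that a public market can limit the gain from bluffing only by limiting the reward for later news (Sec. 5).

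## 2 Prediction Markets

A set $N$ of $n$ risk-neutral traders forecasts an outcome $y\in\{0,1\}$, which is revealed after trading ends.

**Definition 1 (Market).** A market consists of a finite set $V$ of *trades*, a partial order $\preceq$ on $V$, and payment rules $(\psi_i)_{i\in N}$. Each trade has an owner, and the trades of each trader form a nonempty chain. At trade $v$, the owner receives a private signal $z_v$, observes the reports $p_u$ for $u\prec v$, and reports $p_v\in(0,1)$. Trader $i$ is paid $\psi_i(p,y)$, where the *profile* $p$ lists the opening price $p_0$ and all reports. Each $\psi_i$ is continuous in $p$.

We say that $v$ *sees* $u$ if $u\preceq v$. Write ${\downarrow}v\triangleq\{u:u\preceq v\}$, ${\uparrow}v\triangleq\{u:u\succeq v\}$ and ${\downarrow}0\triangleq\emptyset$. If $o_i$ is the first trade of trader $i$, then $R_i\triangleq{\uparrow}o_i$ is the set of trades that she can influence.

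An *information structure* is a full-support law $P$ of $(z,y)$, with a finite alphabet for each signal. A singleton alphabet means no news. Signals may be arbitrarily correlated. The traders know $P$, while the mediator knows only $p_0=P(y=1)$.

Under *honest play*, each report is its owner's posterior probability of $y=1$, given her signals and the reports that she has observed. The *Bayes family* of $P$ is
$$\beta_v(z)\triangleq P(y=1\mid z_{\downarrow v}),\qquad v\in V\cup\{0\}.$$
We call $P$ *separating* if $\beta_v$ changes whenever $z_v$ alone changes. By induction along $\preceq$, honest reports then reveal the signals and equal $\beta$. Almost every structure is separating, since the condition excludes only finitely many proper algebraic sets.

A function $\sigma(x,y)$ is *proper* if, for every $r\in(0,1)$, the report $x=r$ maximizes $r\sigma(x,1)+(1-r)\sigma(x,0)$. It is *strictly proper* if the maximizer is unique. Fix a continuous strictly proper score $S$, such as the log score.

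A market *has $m$ rounds* if its trades are the pairs $(i,t)\in N\times\{1,\dots,m\}$, with $(i,t)$ owned by $i$, and no trade sees a later round. Fix weights $w_t\ge0$ that sum to one. Our requirements are as follows.

- **(T) Truthfulness.** Honest play is a Bayes–Nash equilibrium for every information structure.
- **(F) No free riding.** Under honest play, a trader who never receives news is paid $0$.
- **(B) Budget.** The market has $m$ rounds. Each round $t$ has a *closing trade* $c_t$ that sees all trades of rounds $1,\dots,t$, and for all $p$ and $y$,
$$\sum_{i\in N}\psi_i(p,y)=\sum_{t=1}^m w_t\,[S(p_{c_t},y)-S(p_0,y)].$$

The MSR satisfies (**B**) with $w_m=1$, and an MSR discounted by round satisfies it with positive weights. Since the mediator wants timely forecasts, we assume that every $w_t>0$ unless stated otherwise. App. A discusses the assumptions.

## 3 Ranked Markets

**Definition 2 (Ranked market).** Fix a ranking of the traders and label them $1,\dots,n$ accordingly. Trade $(k,t)$ sees exactly the trades $(j,s)$ with $j\le k$ and $s\le t$. With $p_{0,t}\triangleq p_0$, trader $k$ is paid
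$$\psi_k(p,y)=\sum_{t=1}^m w_t\,[S(p_{k,t},y)-S(p_{k-1,t},y)].$$

Each round is thus one pass of an MSR that starts from the opening price. Trader $k$ acts as the forecaster of the coalition $\{1,\dots,k\}$ and never hears from anyone outside it.

**Proposition 1.** *Every ranked market satisfies* (**T**), (**F**) *and* (**B**). *In every Bayes–Nash equilibrium, the reports are almost surely the honest ones.*

*Moreover, suppose that $P$ is separating under every ranking. Then the closing report of each round is the posterior given all signals received so far. The payment to trader $i$, averaged over rankings, is her Shapley value in the game*
$$\nu(C)\triangleq\sum_{t=1}^m w_t\,\big[S\big(P(y=1\mid z_{C,\le t}),y\big)-S(p_0,y)\big],$$
*where $z_{C,\le t}$ denotes the signals of coalition $C$ up to round $t$.*

The proof is in App. B. With the log score, $\nu$ is a time average of the valuation function of Sim et al. (2026). The mediator then loses at most $\log(1/\min\{p_0,1-p_0\})$, as in the logarithmic MSR.

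*Remark on participation.* A trader can always copy the report just below her. Hence every honest trade has a nonnegative conditional expected profit.

## 4 Truthful Payment Rules

Def. 1 allows payments that depend on the whole profile in any continuous way. For example, a trader's later stakes could depend on her earlier accuracy, or she could be fined for reversing a trade. The next result excludes all such interactions.

**Proposition 2.** *Suppose that a market satisfies* (**T**). *Fix a trader $i$. Let $b$ list $p_0$ and the reports outside $R_i$, and let $b_{\prec v}$ list $p_0$ and those of them that $v$ sees. Then*
$$\psi_i(p,y)=h^i(b,y)+\sum_{v\in R_i}\sigma^i_v(p_v,y;b_{\prec v})$$
*for some function $h^i$, where each $\sigma^i_v(\cdot,\cdot\,;b_{\prec v})$ is continuous and proper.*

We prove Prop. 2 in App. C. The key observation is that a trader may claim to hold rare news that changes the meaning of everyone else's signals. In a suitable information structure, this lets her dictate all reports in $R_i$. She must therefore want each of these reports to be accurate, including those of her rivals.

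So the feature behind the truthfulness of Sim et al.'s rewards is also necessary: **a trader can never be charged for the accuracy of a report that she can influence.** Yet (**F**) requires charging her for the information that she merely inherits. These two demands determine the market.

**Proposition 3.** *A market satisfies* (**T**), (**F**) *and* (**B**) *if and only if it is a ranked market.*

The proof is in App. D. It derives both who sees whom and how much each trader is paid, which answers **[II]**.

*Remark on fairness.* Suppose that the mediator draws and announces a market satisfying (**T**), (**F**) and (**B**), using a lottery that is invariant under renaming the traders. By Prop. 3, this is the uniform lottery over rankings. By Prop. 1, it pays Shapley values in expectation for almost every structure. No additivity axiom is assumed.

## 5 Other Constraints

### 5.1 Public Prices

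A market is *public* if $\preceq$ is a total order. We number its trades $1,2,\dots$ and assume that nobody trades twice in a row. This section does not assume (**B**).

**Proposition 4.** *A public market satisfies* (**T**) *and* (**F**) *if and only if, for each trader $i$ with first trade $o=o_i$,*
$$\psi_i(p,y)=\sigma^i(p_o,y;b)-\sigma^i(p_{o-1},y;b),\qquad b=(p_0,\dots,p_{o-1}),$$
*where $\sigma^i$ is continuous and is proper for each $b$.*

Thus, **a public market that prevents both bluffing and free riding cannot reward anyone for news that arrives after her first trade.** The proof is in App. E.

### 5.2 Approximate Truthfulness

A market is *$\gamma$-truthful* if, in every information structure, no unilateral deviation from honest play raises the deviator's ex ante expected payment by more than $\gamma$.

**Proposition 5.** *Let a public market be $\gamma$-truthful and satisfy* (**F**). *In any separating structure where trader $i$ has no news at her first trade, her expected payment under honest play is at most $\gamma$.*

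The bound holds however informative her later signals are (App. E). Discounting reduces the gain from bluffing by reducing the reward for later news. Prop. 5 shows that no continuous payment rule satisfying (**F**) avoids this trade-off, which answers **[III]**.

## 6 Worked Example

Alice and Bob observe independent fair bits before their first trades. The probability of $y=1$ is $0.1$ if both bits are $0$, $0.8$ if they differ, and $0.3$ if both are $1$. Then $p_0=0.5$, and one bit alone gives the posterior $0.45$ or $0.55$. We use the log score.

**Public MSR.** Let the order be Alice, Bob, Alice, and let Alice's bit be $1$. Honest play earns her about $0.005$ in expectation. If she reports $0.45$ instead, her first trade loses about $0.015$. Bob then reports $0.1$ when the true posterior is $0.8$, and $0.8$ when it is $0.3$. Correcting him earns about $0.973$. The bluff remains profitable even if her second trade is paid at 3% of the original rate.

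**Ranked market.** Every closing report is the full posterior. In expectation, the lower-ranked trader earns about $0.005$ and the other about $0.204$. A random ranking gives each about $0.104$, half of the mutual information between the two bits and $y$.

## 7 Related Works

**Strategic trading.** Chen et al. (2010) show that honest play is an equilibrium of the logarithmic MSR when signals are independent given the outcome, and that it can fail when they are unconditionally independent. Dimitrov & Sami (2008) introduce discounting to limit the damage. Gao et al. (2013), Chen & Waggoner (2016) and Kong & Schoenebeck (2023) relate the timing of revelation to whether signals are substitutes or complements. Ostrovsky (2012) proves aggregation in the limit for separable securities, without honesty along the way. Ban (2018) proposes strategy-proof schemes for forward-looking forecasters and analyzes the settings in which they apply. We instead fix one market for all information structures and characterize every solution. Our bluff resembles the manipulation of Allen & Gale (1992), in which an uninformed trader imitates an informed one.

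**Scoring coalitions.** Conitzer (2009) pays marginal contributions and Shapley values of proper scores in a one-shot mechanism with a known model. Sim et al. (2026) establish truthfulness for semivalues in Bayesian learning. The incentive argument in Prop. 1 comes from these works, and one round of a ranked market is Hanson's MSR. The planting construction in App. C adapts Conitzer's proof that coalition forecasts can take arbitrary values. Lemma 3 is a form of Savage's (1971) characterization of scores that elicit a mean (see also Frongillo & Kash, 2015). The new parts are the model-free market for repeated trading and the necessity results, Props. 2–5.

## 8 Conclusion

Bluffing and free riding can be removed together, for every information structure and within the budget of a market scoring rule. Among markets with continuous payments, the only way is to let information flow up a fixed ranking and to pay marginal contributions. App. F lists the limitations of this result.

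## References

- Allen, F. and Gale, D. Stock-price manipulation. *Review of Financial Studies*, 1992.
- Ban, A. Strategy-proof incentives for predictions. *WINE*, 2018.
- Chen, Y., Dimitrov, S., Sami, R., Reeves, D. M., Pennock, D. M., Hanson, R. D., Fortnow, L., and Gonen, R. Gaming prediction markets: Equilibrium strategies with a market maker. *Algorithmica*, 2010.
- Chen, Y. and Waggoner, B. Informational substitutes. *FOCS*, 2016.
- Conitzer, V. Prediction markets, mechanism design, and cooperative game theory. *UAI*, 2009.
- Dimitrov, S. and Sami, R. Non-myopic strategies in prediction markets. *EC*, 2008.
- Frongillo, R. and Kash, I. A. Vector-valued property elicitation. *COLT*, 2015.
- Gao, X. A., Zhang, J., and Chen, Y. What you jointly know determines how you act: Strategic interactions in prediction markets. *EC*, 2013.
- Hanson, R. Combinatorial information market design. *Information Systems Frontiers*, 2003.
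- Kong, Y. and Schoenebeck, G. False consensus, information theory, and prediction markets. *ITCS*, 2023.
- Ostrovsky, M. Information aggregation in dynamic markets with strategic traders. *Econometrica*, 2012.
- Savage, L. J. Elicitation of personal probabilities and expectations. *JASA*, 1971.
- Sim, R. H. L., Fan, J., Tian, X., Xu, X., Jaillet, P., and Low, B. K. H. Incentivizing truthfulness and collaborative fairness in Bayesian learning. *ICML*, 2026. arXiv:2605.11889.

## Appendix A Assumptions

**Reports are probabilities.** This covers MSRs and equivalent cost-function markets. It excludes mechanisms that ask traders to describe their signals and the information structure.

**Visibility is transitive.** A trader who observes a report also observes the reports that its author had observed. Public markets and sealed polls both have this property.

**Behavior off the honest path is unrestricted.** Honest play may be completed in any way after reports that have probability zero. Our necessity proofs use only deviations in which a trader imitates another of her own types, so no such report occurs.

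## Appendix B Proof of Proposition 1

Trader $k$'s strategy affects neither the signals nor the reports of lower ranks. It therefore affects neither her information about $y$ nor the subtracted terms of $\psi_k$. Suppose that the lower ranks are honest. Since $S$ is strictly proper and $w_t>0$, her strategy is a best response if and only if she almost surely reports her posterior in every round. Induction on $k$ gives (**T**) and the uniqueness of equilibrium reports.

For (**F**), suppose that trader $k$ receives no news. If $k=1$, she reports $p_0$. If $k>1$, then everything she observes in round $t$ is known to trader $k-1$ and includes $p_{k-1,t}$. By the tower property, $p_{k,t}=p_{k-1,t}$. In both cases $\psi_k=0$. Property (**B**) follows by telescoping, with $c_t=(n,t)$.

In a separating structure, $p_{k,t}=P(y=1\mid z_{\{1,\dots,k\},\le t})$. Hence $\psi_k=\nu(\{1,\dots,k\})-\nu(\{1,\dots,k-1\})$. The Shapley value is by definition the average of these marginal contributions over rankings. ∎

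## Appendix C Truthful Payment Rules

### C.1 Two constructions

A family $(a_v)$ is *adapted* if each $a_v$ is a function of $z_{\downarrow v}$ with values in $(0,1)$. Bayes families of unnormalized measures are defined by the same conditional probabilities as before.

**Planting.** Let $a$ be adapted on $W\subseteq V\cup\{0\}$. Add a new blank symbol to every alphabet. For each $v\in W$ and each blank-free $z_{\downarrow v}$, put mass $\varepsilon^{|{\downarrow}v|}$ on the signal vector that equals $z_{\downarrow v}$ on ${\downarrow}v$ and is blank elsewhere. Give the fraction $a_v(z_{\downarrow v})$ of this mass to $y=1$ and the rest to $y=0$. Call the resulting measure $A_\varepsilon[a]$.

An atom created for $u\neq v$ can match a blank-free $z_{\downarrow v}$ only if ${\downarrow}v\subsetneq{\downarrow}u$. So for $v\in W$, this history has mass $\varepsilon^{|{\downarrow}v|}(1+O(\varepsilon))$, and its conditional probability of $y=1$ tends to $a_v(z_{\downarrow v})$ as $\varepsilon\to0$.

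**Perturbing.** Let $J$ be a compact interval with $[1/3,2/3]\subseteq J\subset(0,1)$. Let $M$ be a finite measure with $M(y=1\mid z)\in J$ wherever this is defined. Add to each entry of $M$ a number in $[\zeta,2\zeta]$ and normalize. Since separating structures are dense, the numbers can be chosen so that the result is separating. Its Bayes family takes values in $J$. As $\zeta\to0$, this family converges to that of $M$ at every history of positive $M$-mass. Payments are bounded on profiles with entries in $J$, so events of vanishing probability do not affect limits of expected payments.

### C.2 What a trader can control

**Lemma 1.** *Let the market be $\gamma$-truthful, with $\gamma\ge0$. Let $P$ be any structure, with Bayes family $\beta$. Let $\beta'$ be adapted and agree with $\beta$ at $0$ and outside $R_i$. Then*
$$\mathbb E_P\,\psi_i(\beta',y)\le\mathbb E_P\,\psi_i(\beta,y)+\gamma .$$

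*Proof.* Attach a key $\kappa\in\{1,2\}$ to the signal at $o_i$. Let $M$ equal $P$ on $\{\kappa=1\}$ and $\varepsilon A_\varepsilon[\beta'|_{R_i}]$ on $\{\kappa=2\}$. Perturb $M$ to a separating structure. Consider the deviation in which trader $i$ always plays honestly as if $\kappa=2$. It produces the honest profile of the signal vector $(2,z)$.

Let $\zeta\to0$ and then $\varepsilon\to0$. The law of $(\kappa,z,y)$ tends to the one with $\kappa=1$ and $(z,y)\sim P$. Fix a blank-free $z$. The opening price and the reports outside $R_i$ are not conditioned on $\kappa$, so they tend to the corresponding entries of $\beta(z)$. The honest report at $v\in R_i$ tends to $\beta_v(z)$ at $(1,z)$ and to $\beta'_v(z)$ at $(2,z)$. The gain from deviating therefore tends to $\mathbb E_P\psi_i(\beta',y)-\mathbb E_P\psi_i(\beta,y)$, and it is at most $\gamma$. ∎

The next lemma lets us fix all reports outside ${\uparrow}u$ arbitrarily.

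**Lemma 2.** *Assume* (**T**), *and let $u\in R_i$. Let $\mu$ be a structure, and let $a$ be its Bayes family restricted to ${\uparrow}u$. Let $a'$ be adapted on ${\uparrow}u$, and let $q$ be adapted on $(V\cup\{0\})\setminus{\uparrow}u$. Then*
$$\mathbb E_\mu\,\psi_i\big((a',q),y\big)\le\mathbb E_\mu\,\psi_i\big((a,q),y\big).$$

*Proof.* Let $L=|V|+1$, and let $\lambda$ be the counting measure on the enlarged space of pairs $(z,y)$. Let $\beta$ be the Bayes family of
$$M=A_\varepsilon[q]+\varepsilon^L\mu+\varepsilon^{L+1}\lambda .$$
Its values lie in a compact subset of $(0,1)$ that does not depend on $\varepsilon$. Every atom of $A_\varepsilon[q]$ is blank at $u$. Hence $\beta(z)\to(a(z),q(z))$ for blank-free $z$ as $\varepsilon\to0$.

Set $\beta'_v=a'_v$ when $v\in{\uparrow}u$ and $z_{\downarrow v}$ is blank-free, and set $\beta'_v=\beta_v$ otherwise. This family is adapted. It agrees with $\beta$ outside $R_i$, and it equals $\beta$ on every atom of $A_\varepsilon[q]$. Lemma 1, applied to the normalization of $M$ with $\gamma=0$, gives
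$$\varepsilon^L\,\mathbb E_\mu[\psi_i(\beta',y)-\psi_i(\beta,y)]+O(\varepsilon^{L+1})\le0 .$$
Divide by $\varepsilon^L$ and let $\varepsilon\to0$. ∎

### C.3 Facts about proper scores

For a signed measure $\mu$ on a finite set, write $\mu(f)\triangleq\sum_\omega\mu(\omega)f(\omega)$.

**Lemma 3.** *Let $\Omega$ be finite, $g:\Omega\to\mathbb R$ and $I=(\min g,\max g)$. For $x\in I$, let $F_x:\Omega\to\mathbb R$. Suppose that for every full-support law $\mu$, the point $x=\mu(g)$ maximizes $\mu(F_x)$. If a signed measure $d$ satisfies $d(1)=d(g)=0$, then $d(F_x)$ is constant on $I$.*

*Proof.* Take $x<x'$ in $I$, and full-support laws under which $g$ has these two means. Interpolating between them gives laws $\mu_s=\mu_x+(s-x)e$ with $\mu_s(g)=s$, for $s\in[x,x']$. Choose $\eta>0$ such that every $\mu_s\pm\eta d$ has full support. These laws also give $g$ the mean $s$, so
$$\eta\,|d(F_s-F_{s'})|\le\mu_s(F_s-F_{s'}).$$
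Adding the same inequality with $s$ and $s'$ exchanged gives
$$2\eta\,|d(F_{s'}-F_s)|\le(s'-s)\,e(F_{s'}-F_s).$$
Sum this over $k$ equal steps from $x$ to $x'$. The result is $2\eta\,|d(F_{x'}-F_x)|\le\frac{x'-x}{k}\,e(F_{x'}-F_x)$. Let $k\to\infty$. ∎

We also use two standard facts.

**(P1)** If $\sigma$ is continuous and proper, then $G(r)\triangleq r\sigma(r,1)+(1-r)\sigma(r,0)$ is convex and has the continuous subgradient $\sigma(r,1)-\sigma(r,0)$. Hence $G$ is differentiable and $\sigma(r,y)=G(r)+G'(r)(y-r)$.

**(P2)** If a finite sum of proper scores does not depend on the report, then neither does any summand. Indeed, under any belief, the expected losses from a misreport are nonnegative and sum to zero, so each is zero. Using two different beliefs gives the claim for both outcomes.

### C.4 Proof of Proposition 2

We remove the trades of $R_i$ one at a time, always choosing a maximal remaining trade. Let $D$ be the set of remaining trades. Suppose that
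$$\psi_i=f+\sum_{v\in R_i\setminus D}\sigma^i_v(p_v,y;b_{\prec v}),$$
where $f$ is continuous and depends only on $b$, $(p_v)_{v\in D}$ and $y$. Initially $D=R_i$ and $f=\psi_i$. Below, each $a'$ differs from $a$ only on $D$. The removed terms therefore cancel, and Lemma 2 holds with $f$ in place of $\psi_i$.

Let $v$ be maximal in $D$. For fixed $y$, an *increment* is the difference between the values of $f$ at two values of $p_v$, with all other coordinates held fixed.

*Step 1: $f$ is proper in $p_v$.* Apply Lemma 2 at $v$ with no signals, constant $q$, and a deviation at $v$ only.

*Step 2: increments do not depend on $p_u$ for any trade $u\not\preceq v$.* If $u\succ v$, then $u$ has been removed and $f$ does not depend on $p_u$. So let $u$ and $v$ be incomparable. Apply Lemma 2 at $v$, where the only signal is a bit $k$ at $u$. Let $q_u$ take two arbitrary values according to $k$, and let the other entries of $q$ be arbitrary constants. Trade $v$ does not see the bit, so $a_v=\mu(y=1)$.

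Let $F_x(k,y)$ be the value of $f$ when $p_v=x$. Deviations at $v$ show that Lemma 3 applies with $g(k,y)=y$. Taking $d=\delta_{(1,y)}-\delta_{(0,y)}$ shows that $F_x(1,y)-F_x(0,y)$ does not depend on $x$, which is the claim.

*Step 3: increments do not depend on $p_u$ for any $u\in D$ with $u\prec v$.* We use downward induction on $u$. Let $X=(D\cap{\uparrow}u)\setminus\{v\}$. By Step 2 and the induction hypothesis, increments do not depend on the coordinates in $X\setminus\{u\}$.

Fix the coordinates outside ${\uparrow}u$ at arbitrary constants. Write $f(x,r,y)$ for the value of $f$ when all coordinates in $X$ equal $x$ and $p_v=r$. Put
$$F_x(r)\triangleq rf(x,r,1)+(1-r)f(x,r,0).$$
Apply Lemma 2 at $u$, where the only signal is at $v$. This signal is a number $r$ from a finite set $\Omega\subset(0,1)$, with an arbitrary full-support law, and $\mu(y=1\mid r)=r$. Then $a_v=r$. No trade of $X$ sees $v$, so $a$ equals $\mathbb E_\mu r$ on $X$.

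Deviations to a common value on $X$ show that Lemma 3 applies with $g(r)=r$. As $\Omega$ is arbitrary, $F_x-F_{x'}$ is affine on $(0,1)$ for all $x,x'$. By Step 1 and (P1), $f(x,r,y)-f(x',r,y)$ does not depend on $r$. Increments therefore do not depend on the common value $x$. Since they do not depend on the coordinates in $X\setminus\{u\}$, they do not depend on $p_u$.

By Steps 2 and 3, increments depend on the other coordinates only through $b_{\prec v}$. Let $\sigma^i_v(x,y;b_{\prec v})$ be the increment from $1/2$ to $x$. It is continuous, and it is proper by Step 1. Subtracting it from $f$ removes the dependence on $p_v$. When $D$ is empty, set $h^i=f$. ∎

## Appendix D Uniqueness of Ranked Markets

### D.1 Profiles that pay nothing

A trade is *foreign* to $i$ if she does not own it. For a nonempty set $E$ of trades, let $p^E(r)$ be the profile that equals $r$ at the trades that see all of $E$, and equals $p_0$ elsewhere.

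**Lemma 4.** *Assume* (**F**).

*(a) If every trade in $E$ is foreign to $i$, then $\psi_i(p^E(r),y)=0$ for all $p_0$, $r$ and $y$.*

*(b) Suppose that each trade $v$ of $i$ sees the same foreign trades as some $\pi(v)$, where $\pi(v)$ is a foreign trade or $0$. Then $\psi_i(p,y)=0$ whenever $p_v=p_{\pi(v)}$ for all her trades $v$.*

*Proof.* (a) Let $\xi$ be a bit with a small probability $\alpha>0$ of being $1$. Let $y=1$ have probability $r$ given $\xi=1$, and $(p_0-\alpha r)/(1-\alpha)$ given $\xi=0$. Give each trade of $E$ one bit, drawn uniformly subject to the bits having parity $\xi$. There are no other signals. Any proper subset of the bits is independent of $y$, so the Bayes family equals $p^E(r)$ on $\{\xi=1\}$. Perturb this structure to a separating one. Trader $i$ still has no news and is paid $0$. Continuity gives the claim.

(b) Plant the constants $p_v$ at $0$ and at the foreign trades, and then delete trader $i$'s signals. An atom created for $u$ is non-blank at a foreign trade $v$ only if $v\preceq u$. So at the blank-free signal vector, the Bayes family still tends to $p_v$ at $0$ and at every foreign trade. At a trade $v$ of $i$, it equals its value at $\pi(v)$. Perturb, apply (**F**), and take limits. ∎

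### D.2 Proof of Proposition 3

Prop. 1 gives one direction. For the other, assume (**T**), (**F**) and (**B**). Fix $p_0$, and call a list of reports *flat* if all of them equal $p_0$. Using Prop. 2, define
$$\rho^i_v(r,y)\triangleq\sigma^i_v(r,y;\text{flat})-\sigma^i_v(p_0,y;\text{flat}),\qquad \Delta(r,y)\triangleq S(r,y)-S(p_0,y).$$
Note that $\Delta\not\equiv0$. The flat profile arises when nobody has news, so it pays everyone $0$. Hence
$$\psi_i(p,y)=\sum_{v\in R_i}\rho^i_v(p_v,y)\quad\text{whenever } p \text{ is flat outside } R_i. \tag{1}$$

*Step 1: if $u\in R_i$ is foreign to $i$, then $\rho^i_v\equiv0$ for all $v\succeq u$.* Lemma 4(a) with $E=\{u\}$, together with (1), gives $\sum_{v\succeq u}\rho^i_v\equiv0$. Now use (P2) and $\rho^i_v(p_0,y)=0$.

*Step 2: $\rho^i_{(i,t)}=w_t\Delta$.* At the profile $p^{\{(i,t)\}}(r)$, every other trader is paid $0$ by Lemma 4(a). The closing report is $r$ from round $t$ on, and $p_0$ before. By (**B**), (1) and Step 1,
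$$\sum_{s\ge t}\rho^i_{(i,s)}=\sum_{s\ge t}w_s\Delta .$$
Taking differences in $t$ gives the claim.

*Step 3: there is no feedback.* If a trade of $i$ saw a foreign trade in $R_i$, then so would $(i,m)$. Steps 1 and 2 would then give $w_m\Delta\equiv0$, which is false. Every trade that sees a trade of $i$ lies in $R_i$, so we obtain:

(∗) If a trade of $i$ sees all trades of a set $K$ of traders, then no trade of $K\setminus\{i\}$ sees a trade of $i$.

*Step 4: visibility is given by a ranking.* Call a nonempty $K\subseteq N$ *closed* if

1. no trade of $K$ sees a trade of a trader outside $K$;
2. every trade $(l,t)$ with $l\notin K$ sees all trades of $K$ up to round $t$; and
3. for each $t$, some round-$t$ trade of $K$ sees all trades of $K$ up to round $t$.

By (**B**), $N$ is closed. Let $K$ be closed with $|K|\ge2$. Let $i$ own the round-$m$ trade in condition 3, and put $K'=K\setminus\{i\}$. We show that $K'$ is closed.

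By (∗), no trade of $K'$ sees a trade of $i$. So the trade in condition 3 is $(i,t)$ for every $t$. Conditions 1 and 2 follow for $K'$, and the trades outside $R_i$ are exactly those of $K'$.

For condition 3, let $E_t$ be the set of trades of $K'$ up to round $t$. Let $W_t$ be the set of trades of $K'$ that see all of $E_t$. Within $R_i$, the trades that see all of $E_t$ are exactly those of rounds $t,\dots,m$. If $W_t$ were empty, then $p^{E_t}(r)$ would be flat outside $R_i$. Lemma 4(a), (1) and Steps 1–2 would give $\sum_{s\ge t}w_s\Delta\equiv0$. Hence $W_t\ne\emptyset$.

Let $j$ own a trade in $W_m$. By (∗), no other member of $K'$ sees a trade of $j$. Every trade in $W_t$ sees $(j,1)$, so $W_t=\{(j,s):s\ge t'\}$ for some $t'\ge t$.

Compare the profiles $p^{E_t}(r)$ and $p^{\{(j,t')\}}(r)$. Both pay trader $i$ nothing, by Lemma 4(a). They agree outside $R_i$. Within $R_i$, they differ exactly in rounds $t,\dots,t'-1$, where the first equals $r$ and the second equals $p_0$. For trades $v$ in these rounds, $b_{\prec v}$ is flat. Prop. 2 and Steps 1–2 therefore give $\sum_{t\le s<t'}w_s\Delta\equiv0$. Thus $t'=t$, and $K'$ is closed.

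Give $i$ the rank $|K|$ and repeat with $K'$. The last trader receives rank $1$. By conditions 1 and 3, trade $(k,t)$ sees exactly the trades $(j,s)$ with $j\le k$ and $s\le t$.

*Step 5: payments are marginal contributions.* Now $R_k$ consists of the trades of ranks $k,\dots,n$. By Lemma 4(b), $\psi_k=0$ whenever $p_{k,t}=p_{k-1,t}$ for all $t$, whatever the other reports are. In such a profile, vary a single report $p_v$ of a higher rank. Prop. 2 shows that $\sigma^k_v$ does not depend on $p_v$, for any $b$. Hence $\psi_k$ never depends on the reports of higher ranks.

Given any $p$ and $k$, replace $p_{l,t}$ by $p_{k,t}$ for all $l>k$ and all $t$. This leaves $\psi_1,\dots,\psi_k$ unchanged and makes the remaining payments $0$. By (**B**),
$$\sum_{l\le k}\psi_l(p,y)=\sum_{t=1}^m w_t\,[S(p_{k,t},y)-S(p_0,y)].$$
Subtracting the same identity for $k-1$ gives the payments of Def. 2. ∎

*Remark.* Steps 1–3 use only $w_m>0$. Feedback between traders is therefore also excluded under the budget of the undiscounted MSR.

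## Appendix E Public Markets

### E.1 Proof of Proposition 4

Assume (**T**) and (**F**), and apply Prop. 2. Here $b_{\prec v}=b=(p_0,\dots,p_{o-1})$ for every $v\ge o$. By Lemma 4(b), $\psi_i=0$ whenever trader $i$ repeats the preceding price at each of her trades.

Within such profiles, vary the price $p_u$ of a foreign trade $u>o$, together with $p_{u+1}$ if trade $u+1$ is hers. It follows that $\sigma^i_u$, or $\sigma^i_u+\sigma^i_{u+1}$ in the second case, does not depend on the report. By (P2), neither does any summand. Each of her later trades follows a foreign trade, so only $\sigma^i_o$ can depend on its report. Setting $p_o=p_{o-1}$ identifies the rest of $\psi_i$ as $-\sigma^i_o(p_{o-1},y;b)$.

Conversely, under the stated payments, an honest first report is optimal and later reports do not affect the trader's payment. A trader without news repeats the preceding price by the tower property, so she is paid $0$. ∎

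### E.2 Proof of Proposition 5

Let $P$ be the given structure. Its Bayes family $\beta$ is the honest profile. If $o_i$ is the last trade of the market, then trader $i$ has no news and is paid $0$.

Otherwise, trade $o_i+1$ is foreign to her. Form a structure $\tilde P$ by delivering all signals of the trades after $o_i$ at trade $o_i+1$. Trader $i$ has no news in $\tilde P$, so its Bayes family $\tilde\beta$ repeats the preceding price at each of her trades. Lemma 4(b) gives $\psi_i(\tilde\beta,y)=0$.

The family $\beta$ is adapted for $\tilde P$ and agrees with $\tilde\beta$ before $o_i$. Lemma 1 now gives
$$\mathbb E_P\,\psi_i(\beta,y)=\mathbb E_{\tilde P}\,\psi_i(\beta,y)\le\gamma. \qquad ∎$$

## Appendix F Limitations

**Reports must stay confidential.** The mediator can use each closing report at once, but lower-ranked traders must not learn it before trading ends. We assume one identity per trader and no communication outside the market.

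**Full aggregation is proved for separating structures.** Truthfulness holds for every structure, but honest probabilities need not reveal all signals. For example, they reveal nothing when $y$ is a noisy parity of two independent fair bits held by different traders.

**Necessity is a worst-case statement.** Props. 2–5 concern continuous payments and require truthfulness across all information structures. Public markets can do better on restricted classes, such as signals that are independent given the outcome (Chen et al., 2010).
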